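# The Stein effect for a Gaussian mean matrix in linear concentration models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a $p\times q$ Gaussian mean matrix under the invariant quadratic loss when the unknown precision matrix lies in a known linear space of dimension $D$, as it does in any graphical model. For $q\ge3$ and as few as two observed matrices, we construct an estimator that strictly dominates the sample mean at every parameter value. Its root risk exceeds that of the known-covariance James–Stein oracle by at most $C\sqrt{D\log(pq)}$, where $C$ is universal. There is no condition on eigenvalues, and the covariance need not have a maximum likelihood estimator. For a fixed sample size the remainder is sharp up to the logarithm. We also prove that the sample mean is admissible exactly when $qR\le2$ almost surely, where $R$ is the largest rank of a positive semidefinite completion of the sufficient statistic. Finally, we give a closed-form dominating estimator that also applies to mean vectors.

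## 1. Introduction

We consider the estimation of the mean $\theta$ of a $p\times q$ Gaussian matrix $X$ whose columns are independent with a common unknown covariance $\Sigma$. An independent Wishart matrix $S$ with $m$ degrees of freedom is also observed. A sample of $n+1$ matrices gives $m=nq$. Under the loss $\operatorname{tr}[(\delta-\theta)^\top\Sigma^{-1}(\delta-\theta)]$, the estimator $X$ is minimax, with risk $pq$.

For $m\ge p$, improvements on $X$ were given by James and Stein (1961), Bilodeau and Kariya (1989) and Konno (1991). Chételat and Wells (2012) treated a singular $S$ when $q=1$. Tsukuma and Kubokawa (2015) and Foroushani and Nkurunziza (2023) treated matrices, and the latter authors isolated the condition $q\operatorname{rank}(S)>2$ for their estimators.

These estimators move $X$ only within the column space of $S$. They therefore remove at most the fraction $m/p$ of the risk, which is negligible in ultra-high dimension. With $\Sigma$ known, the James–Stein estimator removes almost all of the risk near $\theta=0$. We ask how much must be known about $\Sigma$ to recover this gain while keeping exact dominance.

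We give three results. The main one, Theorem 3.2, assumes that $\Sigma^{-1}$ lies in an arbitrary known linear space of dimension $D$ and that $m\ge q\ge3$. It yields an estimator whose risk satisfies, for all $\theta$ and $\Sigma$ in the model,

$$
\mathcal R(\delta)<pq,\qquad \sqrt{\mathcal R(\delta)}\le\sqrt{\frac{pq\,\lambda}{pq+\lambda}}+C\sqrt{D\log(pq)},\qquad \lambda=\operatorname{tr}(\theta^\top\Sigma^{-1}\theta).\tag{1.1}
$$

The same theorem covers the Efron–Morris oracle.

Second, Theorem 3.1 identifies a random subspace, of dimension $R$, within which every estimator of bounded risk must shrink. This gives an exact criterion for admissibility and a lower bound matching (1.1) up to the logarithm. For fixed $n$, the full Stein gain is thus available in every linear model with $D=o(pq/\log(pq))$, while it vanishes in some models with $D/(pq)\to\infty$.

Third, Theorem 3.3 gives one formula that extends both unknown-covariance estimators of James and Stein (1961) to linear concentration models.

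The closest exact result that we know for a structured covariance is that of Berger and Bock (1976), on independent coordinates with unknown variances. Gleser (1986) treats fixed quadratic losses with nonsingular $S$. Wang et al. (2014) and Bodnar et al. (2019) obtain asymptotically optimal shrinkage under conditions on the spectrum, without exact dominance. Devroye et al. (2020) estimate a graphical model in total variation without eigenvalue conditions. That task requires $m\gg D$, whereas (1.1) is informative with $m=q\gg(D/p)\log(pq)$.

Section 2 sets up the model and the tools. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes. The remaining proofs are in Appendices A and B.

## 2. Statistical model and some fundamental results

For matrices, write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Let $|A|$ be the Frobenius norm and $\|A\|$ the operator norm, and put $|A|_J^2=\langle A,JA\rangle$. We set $\nu=pq$. The letter $C$ denotes a universal constant that may change from line to line.

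**Assumption 1.** We observe $X\in\mathbb R^{p\times q}$ and $Y\in\mathbb R^{p\times m}$, with $m\ge1$. The columns of $X-\theta$ and of $Y$ are independent $\mathcal N_p(0,K^{-1})$ vectors. The matrix $\theta$ is arbitrary, and $K=\Sigma^{-1}$ belongs to a known nonempty convex semialgebraic cone $\mathcal K$ of positive definite matrices.

The model is *linear of dimension $D$* if $\mathcal K$ consists of the positive definite members of a $D$-dimensional space $\mathcal L$ of symmetric matrices. We put $S=YY^\top$, which is $q$ times the matrix used by Foroushani and Nkurunziza (2023).

An estimator is a Borel function of $(X,Y)$, and its risk is $\mathcal R(\delta)=\mathrm E|\delta-\theta|_K^2$. Conditioning on $(X,S)$ never increases the risk.

For $0\ne y\in\mathbb R^{p\times m}$ and a matrix $z$ with $p$ rows, define

$$
F_y(z)=\sup_{J\in\mathcal K}\frac{|z|_J^2}{|y|_J^2},\qquad V(y)=\{v\in\mathbb R^p:F_y(v)<\infty\},\qquad R=\dim V(Y).
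$$

The set $V(y)$ is a subspace containing the columns of $y$. If the columns of $y'$ lie in $V(y)$, then $V(y')\subset V(y)$. For an unstructured covariance, $V(Y)$ is the column space of $S$.

**Proposition 2.1.** *Suppose that Assumption 1 holds.*

*(i) The closure of $\{J^{-1}:J\in\mathcal K\}$ contains a matrix with range $V(y)$.*

*(ii) In a linear model, $R$ is the largest rank of a positive semidefinite matrix in $S+\mathcal L^\perp$.*

By (ii), $R=p$ is the usual completion condition for the maximum likelihood estimator of $\Sigma$ to exist (Buhl, 1993; Uhler, 2012).

We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998).

- Sets defined by polynomial inequalities and real quantifiers are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is analytic off a relatively closed semialgebraic null set.
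- The sets of a semialgebraic family have a bounded number of connected components (*uniform finiteness*).

The first lemma lets us pass to singular covariances when an estimator is merely measurable.

**Lemma 2.1.** *Let $\Phi_t:O\to\mathbb R^b$, $0\le t\le1$, be jointly semialgebraic, where $O\subset\mathbb R^a$ is open. Suppose that $\Phi_t\to\Phi_0$ locally uniformly and that $\Phi_0$ is a submersion almost everywhere. Then $g\circ\Phi_t\to g\circ\Phi_0$ locally in measure for every Borel function $g$.*

**Lemma 2.2.** *Let $z\sim\mathcal N_\nu(0,I)$ and $k,s\ge1$. For $t\in\mathcal T\subset\mathbb R^k$, let the entries of $M(t)\in\mathbb R^{\nu\times\nu}$ and $b(t)\in\mathbb R^\nu$ be ratios of polynomials of degree at most $s$, with a common denominator that does not vanish on $\mathcal T$. Suppose that $\|M(t)\|\le1$ on $\mathcal T$ and that $u\ge k\log(2\nu s)$. Then, with probability at least $1-e^{-u}$, for all $t\in\mathcal T$,*

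$$
|z^\top M(t)z-\operatorname{tr}M(t)|\le C\big(\sqrt u\,|M(t)|+u\big),\qquad |z^\top b(t)|\le C\sqrt u\,|b(t)|.
$$

For positive definite $J$, let $\Delta(J)=(J-I)(J+I)^{-1}$. A bound on $|\Delta(J)|$ allows a few eigenvalues of $J$ to be arbitrarily large or small. The next lemma is insensitive to those eigenvalues.

**Lemma 2.3.** *For positive definite $J_1,J_2$, put*

$$
B=(J_1+J_2)^{-1}(J_1-J_2),\quad Q=(I+BB^\top)^{-1},\quad P=I-Q,\quad L=QB.\tag{2.1}
$$

*Then $0\preceq P\preceq I$ and $\|L\|\le1/2$. If $|\operatorname{tr}\Delta(J_i)|+|\Delta(J_i)|^2\le\alpha$ for $i=1,2$, then $\operatorname{tr}P+|\operatorname{tr}L|\le C\alpha$.*

These four statements are proved in Appendix A.

## 3. Main results

### 3.1. The rank condition and the largest possible gain

**Theorem 3.1.** *Suppose that Assumption 1 holds.*

*(i) If $\delta$ has bounded risk, then the columns of $\delta-X$ lie in $V(Y)$ almost surely. Consequently, $\mathcal R(\delta)\ge q(p-\mathrm ER)$ at every $(\theta,K)$.*

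*(ii) The estimator $X$ is admissible if and only if $\mathrm P(qR>2)=0$.*

*Proof.* Put $g=\delta-X$. By Proposition 2.1(i), we can select positive semidefinite matrices $A_t(y)$, jointly semialgebraic in $t\in[0,1]$ and $y$, such that

$$
\operatorname{range}A_0(y)=V(y),\qquad A_t(y)^{-2}\in\mathcal K\ \ (t>0),\qquad |A_t(y)-A_0(y)|\le t.
$$

Up to a null set, the space of $y$ is a finite union of connected open semialgebraic sets $\Omega$ on which $A_0$ is analytic and of constant rank. For $y\in\Omega$, let

$$
\Phi_t(y,\theta,z_1,z_2)=\big(\theta+A_t(y)z_1,\ A_t(y)z_2\big).
$$

The map $(x,y)\mapsto(y,x,0,A_0(y)^+y)$, where $+$ denotes the Moore–Penrose inverse, is a smooth right inverse of $\Phi_0$. Hence $\Phi_0$ is a submersion along the image of this map. By analyticity, it is a submersion almost everywhere. Lemma 2.1 gives a sequence $t\to0$ along which $g_t=g\circ\Phi_t\to g_0$ almost everywhere.

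Fix $(y,\theta)$, and let $z_1,z_2$ be independent standard Gaussian matrices. With $w_t=A_t^{-1}g_t$, the risk of $\delta$ at $(\theta,A_t^{-2})$ is $\mathrm E|z_1+w_t|^2$.

(i) Fatou's lemma gives $\liminf|w_t|<\infty$ almost everywhere. The columns of $g_0=\lim A_tw_t$ therefore lie in $V(y)$.

Near the image of the right inverse, $y'=A_0(y)z_2$ belongs to $\Omega$. There the inclusion $V(y')\subset V(y)$ is an equality, since the dimensions agree. A submersion is a projection in suitable local coordinates. Hence the columns of $g(x,y')$ lie in $V(y')$ for almost every $(x,y')$.

The loss is thus at least the squared $K$-distance from $X-\theta$ to $V(Y)^q$. Given $Y$, this has mean $q(p-R)$.

(ii) Suppose that $qR\le2$ almost surely and that $\mathcal R(\delta)\le\nu$ everywhere. We use the method of Blyth (1951). The risk inequality reads $\mathrm E|w_t|^2\le-2\mathrm E\langle z_1,w_t\rangle$. Let $u(\theta)$ be smooth and compactly supported. Substituting $x=\theta+A_tz_1$ and integrating by parts in $z_1$, we get

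$$
\int u^2\,\mathrm E\langle z_1,w_t\rangle\,d\theta=-2\int u\,\mathrm E\langle A_t\nabla u,w_t\rangle\,d\theta.
$$

By the Cauchy–Schwarz inequality, $\int u^2\,\mathrm E|w_t|^2\le16\int|A_t\nabla u|^2$. Fatou's lemma then gives, for almost every $y$ and all $u$,

$$
\int u^2\,\mathrm E|g_0|^2\,d\theta\le16\|A_0\|^2\int|A_0\nabla u|^2\,d\theta.
$$

The right side involves only derivatives along $V(y)^q$, a space of dimension at most two. On such a space there are cutoffs equal to one on a given ball with arbitrarily small Dirichlet integral. Multiply them by a fixed cutoff in the orthogonal directions. It follows that $g_0=0$ almost everywhere, and so $g=0$ almost everywhere, as in (i). Thus $X$ is admissible.

Conversely, let $Z$ be the orthogonal projection of $X$ on $V(Y)^q$, and let $F=F_Y(Z)$. Take $g=0$ on $\{qR\le2\}$, and otherwise

$$
g=-\frac{aZ}{F},\qquad a=\frac{qR-2}{mp+2}.
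$$

Since $F$ is the square of a norm on $V(Y)^q$, the function $g$ is weakly differentiable in $X$, with divergence $-a(qR-2)/F$. Also $|g|_K^2\le a^2|Y|_K^2/F$. Both quantities are integrable on $\{qR>2\}$, because $1/F\le|Y|_K^2/|Z|_K^2$.

The variable $|Y|_K^2\sim\chi^2_{mp}$ is independent of the direction of $Y$, and $a^2/F$ is homogeneous of degree two in $Y$. Hence $\mathrm E[a^2|Y|_K^2/F;\,qR>2]=(mp+2)\,\mathrm E[a^2/F;\,qR>2]$. Stein's identity gives

$$
\mathcal R(X+g)\le\nu-\mathrm E\Big[\frac{(qR-2)^2}{(mp+2)F};\ qR>2\Big].
$$

This is less than $\nu$ when $\mathrm P(qR>2)>0$. ∎

**Corollary 3.1.** *Let $p\ge2m$ and $D\ge4m^2$. There is a linear model of dimension at most $D$ in which every estimator of bounded risk satisfies*

$$
\mathcal R(\delta)\ge\min\Big\{\frac{pq}4,\ \frac{Dq}{8m}\Big\}\quad\text{at every }(\theta,K).
$$

*Proof.* Let $k=\min\{\lfloor p/(2m)\rfloor,\lfloor D/(4m^2)\rfloor\}$. Take $K$ block diagonal, with $k$ unstructured blocks of size $2m$ and one scalar block on the remaining coordinates. The dimension is at most $km(2m+1)+1\le D$. The space $V(Y)$ splits over the blocks, so $R=p-km$. Apply Theorem 3.1(i). ∎

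### 3.2. A dominating estimator with the known-covariance risk

In this subsection the model is linear of dimension $D$, and $m\ge q\ge3$. We keep only the first $q$ columns of $Y$, so that $m=q$.

Fix a linear space $\mathcal M$ of $q\times q$ matrices, of dimension $D'\ge1$, and a number $H\ge(D+D')\log\nu$. Put $\mathcal M_1=\{\Gamma\in\mathcal M:\|\Gamma\|\le1\}$. We compete with the best of the rules $X\Gamma$, $\Gamma\in\mathcal M_1$. The universal constants $C_1,C_2,c_0$ below are fixed in the proofs.

*A confidence set for $K$.* Define

$$
\rho(J,J')=\operatorname{tr}[(J-J')(J+J')^{-1}]=p-2\operatorname{tr}[J'(J+J')^{-1}].
$$

This function is antisymmetric, and it is concave and nondecreasing in $J$. Bounded pairwise comparisons are used in a similar spirit by Baraud et al. (2017). Consider the convex sets

$$
\mathcal A=\{J\in\mathcal K:|Y|_J^2\le\nu\},
$$

$$
\mathcal B=\{J\in\mathcal A:\ q\rho(J,J')\ge-C_1H\text{ for all }J'\in\mathcal A\},\qquad \mathcal B^+=\mathcal B+\nu^{-1}\mathcal A.
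$$

*The shrinkage.* When $J=K$, the quantity

$$
U(J,\Gamma)=|X-X\Gamma|_J^2+2p\operatorname{tr}\Gamma-\nu
$$

is the usual unbiased estimate of the risk of $X\Gamma$ (Stein, 1981; Kneip, 1994). If $\mathcal B\ne\emptyset$, select semialgebraically a pair $(\hat J,\hat\Gamma)\in\mathcal B\times\mathcal M_1$ whose value $\hat U$ is within $1$ of the infimum. Set

$$
Z=X-X\hat\Gamma,\qquad \Psi(u)=\sup_{J\in\mathcal B^+}|u|_J^2,\qquad \tau=\arg\min_u\big\{|2Z-u|_{\hat J}^2+\Psi(u)\big\}.
$$

The minimizer exists and is unique, since $\Psi$ is convex and lower semicontinuous with $\Psi(0)=0$. By Theorem 3.1, we cannot in general subtract $Z$ itself from $X$. The matrix $\tau$ is a substitute whose norm is controlled for every plausible precision matrix.

*The estimator.* Let $X_1,Y_1$ be the first rows of $X,Y$, and let

$$
\mathcal G=\big\{\mathcal B\ne\emptyset,\quad \hat U\le\nu-C_2\sqrt{H\nu},\quad |X_1|^2\le e^{2H}|Y_1|^2\big\}.
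$$

Define

$$
\delta_1=X-\tau\mathbf 1_{\mathcal G},\qquad \delta_2=X-\frac{q-2}{p+q+1}\,\frac{YY_1^\top X_1}{|X_1|^2},\qquad \delta^*=\Big(1-\frac1\nu\Big)\delta_1+\frac1\nu\,\delta_2.
$$

If $H>c_0\nu$, take $\delta^*=\delta_2$ instead. The small gain of $\delta_2$ will pay for the rare samples on which $\delta_1$ fails.

The following two lemmas are proved in Appendix B.

**Lemma 3.1.** *We have $\Psi(\tau)\le|Z|_{\hat J}^2$. Moreover, $\tau=\lim_k2(\hat J+J_k)^{-1}\hat JZ$ for a sequence $J_k\in\mathcal B^+$.*

**Lemma 3.2.** *There is a universal $C_1$ such that the following holds when $c_0$ is small enough and $H\le c_0\nu$. For every $(\theta,K)$, there is an event $\mathcal E$ with $\mathrm P(\mathcal E^c)\le e^{-20H}$ on which:*

*(i) The numbers $r=|Y|_K^2/\nu$ and $|X-\theta|_K^2/\nu$ lie in $[1/2,2]$ and are within $C\sqrt{H/\nu}$ of $1$.*

*(ii) $K/r\in\mathcal B$.*

*(iii) For all $J_1,J_2\in\mathcal B\cup\mathcal B^+$ and $\Gamma\in\mathcal M_1$, the matrix $t=2(J_1+J_2)^{-1}J_1(X-X\Gamma)$ and the error $\ell=|X-t-\theta|_K$ satisfy*

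$$
\Big|\,\ell^2-\big(|t|_K^2+2rp\operatorname{tr}\Gamma-|X-\theta|_K^2\big)\Big|\le C\big(H+\sqrt H\,\ell\big).
$$

**Theorem 3.2.** *Suppose that Assumption 1 holds with a linear model of dimension $D$, and that $m\ge q\ge3$. Then, for every $K\in\mathcal K$:*

*(i) $\mathcal R(\delta^*)<pq$ for every $\theta$.*

*(ii) For every $\theta$ with $|\theta|_K^2\le e^H$,*

$$
\sqrt{\mathcal R(\delta^*)}\le\min_{\Gamma\in\mathcal M_1}\sqrt{|\theta-\theta\Gamma|_K^2+p|\Gamma|^2}+C\sqrt H.
$$

*Proof.* *Step 1: the gain of $\delta_2$.* Let $\theta_1$ be the first row of $\theta$, and put $\mu^2=|\theta_1|^2/\Sigma_{11}$. Then $\mu^2\le|\theta|_K^2$. Write $a=(q-2)/(p+q+1)$.

The divergence of $\delta_2-X$ is $-a(q-2)S_{11}/|X_1|^2$, and its squared $K$-norm is $a^2(SKS)_{11}/|X_1|^2$. Since $\mathrm E[SKS]=q(p+q+1)\Sigma$, Stein's identity and Jensen's inequality give

$$
\nu-\mathcal R(\delta_2)=\frac{(q-2)^2}{p+q+1}\,\mathrm E\frac{q\Sigma_{11}}{|X_1|^2}\ge\frac1{2\nu}\,\frac q{q+\mu^2}.\tag{3.1}
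$$

If $H>c_0\nu$, both claims follow. Assume from now on that $H\le c_0\nu$.

*Step 2: the loss on $\mathcal E$.* Put

$$
\ell_X=|X-\theta|_K,\quad \hat\ell=|X-\tau-\theta|_K,\quad \ell_\Gamma=|X\Gamma-\theta|_K,\quad W=r(\hat U+\nu)-\ell_X^2.
$$

Since $K/r\in\mathcal B$, Lemma 3.1 gives $|\tau|_K^2\le r\Psi(\tau)\le r|Z|_{\hat J}^2$. Applying Lemma 3.2(iii) along the sequence of Lemma 3.1, we obtain

$$
\hat\ell^2\le W+C\big(H+\sqrt H\,\hat\ell\big).\tag{3.2}
$$

Next, $\hat U\le U(K/r,\Gamma)+1$. Lemma 3.2(iii) with $J_1=J_2=K/r$ therefore gives

$$
W\le\big(\ell_\Gamma+C\sqrt H\big)^2\qquad(\Gamma\in\mathcal M_1).\tag{3.3}
$$

By Lemma 3.2(i), we also have $|W-\ell_X^2-r(\hat U-\nu)|\le C\sqrt{H\nu}$.

Suppose that $\hat U\le\nu-C_2\sqrt{H\nu}$. Then (3.2) gives first $\hat\ell\le C\sqrt\nu$, and then $\hat\ell^2\le\ell_X^2+(C-C_2/2)\sqrt{H\nu}$, with $C$ independent of $C_2$. Fix $C_2$ so large that $\hat\ell\le\ell_X$.

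Otherwise $\ell_X^2\le W+C\sqrt H\,\ell_X$, so (3.2) holds with $\ell_X$ in place of $\hat\ell$. Combining both cases with (3.3), we get

$$
|\delta_1-\theta|_K\le\ell_X\quad\text{on }\mathcal E,\tag{3.4}
$$

$$
|\delta_1-\theta|_K\le\ell_\Gamma+C\sqrt H\quad\text{on }\mathcal E\cap\{|X_1|^2\le e^{2H}|Y_1|^2\}.\tag{3.5}
$$

*Step 3: a bound valid for all samples.* On $\mathcal G$ we have $|Z|_{\hat J}^2=\hat U+\nu-2p\operatorname{tr}\hat\Gamma\le4\nu$. Whether or not $\mathcal E$ occurs, $\hat J+K/|Y|_K^2\in\mathcal B^+$. Lemma 3.1 then gives $|\tau|_K^2\le4\nu|Y|_K^2$. Hence

$$
\big(\mathrm E|\delta_1-\theta|_K^8\big)^{1/4}\le C\nu^2.\tag{3.6}
$$

*Step 4: dominance.* Let $z_1,z_2$ be the rows $X_1-\theta_1$ and $Y_1$, divided by $\sqrt{\Sigma_{11}}$. On $\mathcal G$ we have $\mu\le|z_1|+e^H|z_2|$. Markov's inequality with fourth moments gives

$$
\mathrm P(\mathcal G)^{1/2}\le Ce^{2H}\frac q{q+\mu^2}.
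$$

By (3.4), the loss of $\delta_1$ can exceed that of $X$ only on $\mathcal E^c\cap\mathcal G$. Hölder's inequality and (3.6) yield

$$
\mathcal R(\delta_1)-\nu\le C\nu^2\,\mathrm P(\mathcal E^c)^{1/4}\,\mathrm P(\mathcal G)^{1/2}\le C\nu^2e^{-3H}\frac q{q+\mu^2}.
$$

Since $e^H\ge\nu^2$, convexity and (3.1) give

$$
\mathcal R(\delta^*)-\nu\le\frac q{q+\mu^2}\Big(\frac C{\nu^4}-\frac1{2\nu^2}\Big).
$$

As $\nu\ge H/c_0\ge2/c_0$, this is negative when $c_0$ is small enough. This proves (i).

*Step 5: the oracle inequality.* If $\mu^2\le e^H$, then

$$
\mathrm P\big(|X_1|^2>e^{2H}|Y_1|^2\big)\le e^{-2H}\frac{q+\mu^2}{q-2}\le4\nu^{-2}.
$$

On this event $\delta_1=X$, so by the Cauchy–Schwarz inequality it contributes at most $C$ to $\mathcal R(\delta_1)$. By (3.6), so does $\mathcal E^c$.

Now use (3.5), Minkowski's inequality and $\mathrm E\ell_\Gamma^2=|\theta-\theta\Gamma|_K^2+p|\Gamma|^2$. Since $\mathcal R(\delta^*)\le\mathcal R(\delta_1)+1$, this proves (ii). ∎

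**Corollary 3.2.** *Suppose that the conditions of Theorem 3.2 hold.*

*(i) There is an estimator satisfying (1.1) for all $(\theta,K)$.*

*(ii) Let $\sigma_1^2,\dots,\sigma_q^2$ be the eigenvalues of $\theta^\top K\theta$. There is an estimator with risk below $pq$ everywhere such that, whenever $|\theta|_K^2\le(pq)^{D+q^2}$,*

$$
\sqrt{\mathcal R(\delta)}\le\Big(\sum_j\frac{p\sigma_j^2}{p+\sigma_j^2}\Big)^{1/2}+C\sqrt{(D+q^2)\log(pq)}.
$$

*Proof.* For (i), take $\mathcal M=\mathbb RI$, $H=2D\log\nu$ and $\Gamma=\lambda I/(\nu+\lambda)$. If $\lambda>e^H\ge\nu^2$, then $\nu\lambda/(\nu+\lambda)\ge\nu-1$, and dominance suffices.

For (ii), let $\mathcal M$ contain all $q\times q$ matrices, and take $H=(D+q^2)\log\nu$ and $\Gamma=\theta^\top K\theta\,(pI+\theta^\top K\theta)^{-1}$. ∎

The sum in (ii) is the oracle risk associated with the estimator of Efron and Morris (1972). It is at most $p\operatorname{rank}(\theta)$.

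At $\theta=0$, part (i) gives a risk of at most $C\min\{pq,D\log(pq)\}$. With $m=nq$, Corollary 3.1 gives the lower bound $\min\{pq/4,D/(8n)\}$.

### 3.3. A closed-form estimator

Now let $q$ and $m$ be arbitrary, and let the model be linear. Let $\pi$ be the orthogonal projection on $\mathcal L$, and put $T=\pi(S)$. If $T$ has a Lebesgue density on $\mathcal L$, that density has the form $\det(K)^{m/2}e^{-\langle K,t\rangle/2}h(t)$, where $h$ does not depend on $K$. Define

$$
\phi(X,T)=\frac14\int_0^\infty\sqrt{\frac{h\big(T-s\,\pi(XX^\top)\big)}{h(T)}}\,ds,\qquad \delta_h=\big(1-(pq-2)\phi(X,T)\big)X.
$$

For $\Sigma=\sigma^2I$, this gives $\phi=\operatorname{tr}S/((mp+2)|X|^2)$. For unstructured $\Sigma$ with $q=1$ and $m\ge p$, it gives $\phi=1/((m-p+3)X^\top S^{-1}X)$. These are the two estimators of James and Stein (1961), with their constants.

**Theorem 3.3.** *Suppose that Assumption 1 holds with a linear model, and that $pq\ge3$.*

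*(i) If $T$ has a density, then $\mathcal R(\delta_h)\le pq-(pq-2)^2\,\mathrm E\phi<pq$ for all $(\theta,K)$.*

*(ii) Consider the graphical model of any graph of maximal degree $d$, and let $m\ge d+5$. Then $T$ has a density, and*

$$
pq-\mathcal R(\delta_h)\ge\frac{(pq-2)^2\,\mathrm E|X|_K^{-2}}{1+\eta},\qquad \eta=\frac{3(d+1)\,\|K\|^2\|K^{-1}\|^2}{m-d-4}.
$$

The numerator of this bound is the gain of the James–Stein estimator that knows $\Sigma$. For well-conditioned $K$, almost all of that gain is therefore kept when $m\gg d$, whatever the value of $p$. The proof is in Appendix B.

## 4. Examples

**Example 1 (no structure).** Here $R=\operatorname{rank}(S)$. Theorem 3.1 shows that the rank condition of Foroushani and Nkurunziza (2023), and the restriction to the column space of $S$, are forced on every dominating estimator.

**Example 2 (a known graph).** A graph with $O(p)$ edges has $D=O(p)$. By Corollary 3.2, two observed matrices give exact dominance and a risk of $O(p\log(pq))$ at $\theta=0$, uniformly in $K$. The graph may have hubs, and it may have a clique of size $\sqrt p>m$, in which case the maximum likelihood estimator of $\Sigma$ does not exist. Estimators confined to the column space of $S$ have risk at least $q(p-m)$.

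**Example 3 (large blocks).** Let $K$ have $p/b$ unstructured diagonal blocks of size $b\ge m=nq$. Then $D=p(b+1)/2$ and $R=pm/b$. No minimax estimator removes more than the fraction $m/b\le npq/D$ of the risk.

**Example 4 (an unknown graph).** Let $p>m$, and suppose that $\delta$ has bounded risk for every graph with at most $m(m+1)/2$ edges. Apply Theorem 3.1(i) to each clique $\{1,\dots,m,j\}$ with $j>m$. The first $m$ rows of $Y$ form an invertible matrix, so the columns of $\delta-X$ lie in the column space of $S$. Hence $\mathcal R(\delta)\ge q(p-m)$. A bound on the number of edges thus cannot replace knowledge of the graph.

**Example 5 (a random rank).** Let $p=q=2$ and $m=1$, and impose only $K_{12}\le0$. Then $R=2$ if the two entries of $Y$ have opposite signs, and $R=1$ otherwise. Thus $0<\mathrm P(qR>2)<1$, and $X$ is inadmissible. Without the sign constraint it is admissible.

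## 5. Concluding remarks

For a fixed number of observed matrices, the worst-case cost of an unknown covariance in a linear concentration model is its number of parameters, up to a logarithm. This holds under the requirement of exact dominance, and uniformly over the model.

Some questions remain open. We do not know whether the logarithm is needed. The estimator $\delta^*$ uses only $q$ degrees of freedom, and we have not shown that $D$ can be replaced by $Dq/m$ in (1.1) when $m\gg q$. Theorem 3.3 covers that regime for graphs, but its gain depends on the condition number. Finally, we have not evaluated the universal constants, and we make no claim about the cost of computing $\delta^*$.

## Appendix A. Proofs of the fundamental results

*Proof of Proposition 2.1.* (i) Fix $J_0\in\mathcal K$, and let $\mathcal C$ be the closure of $\{(J_0+J)^{-1}:J\in\mathcal K,\ |y|_J\le1\}$. This set is compact. The inequality $v^\top(J_0+J)v\le c$ is equivalent to $vv^\top\preceq c(J_0+J)^{-1}$. Hence the range of every member of $\mathcal C$ contains $V(y)$.

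Let $\Sigma_*=\lim(J_0+J_k)^{-1}$ have minimal rank in $\mathcal C$, and let $v$ lie in its range. All members of the compact set $\{A\in\mathcal C:A\preceq2\Sigma_*\}$ have that same range. They therefore satisfy $A\succeq c\,vv^\top$ for a common $c>0$.

Given $J\in\mathcal K$ with $|y|_J\le1$, let $A$ be a limit point of $(J_0+(J_k+J)/2)^{-1}$. Then $A\in\mathcal C$, $A\preceq2\Sigma_*$ and $A\preceq2J^{-1}$. It follows that $v^\top Jv\le2/c$. Thus $v\in V(y)$.

(ii) We have $v\in V(Y)$ exactly when $S-\varepsilon vv^\top$ lies in the dual cone of $\mathcal K$ for some $\varepsilon>0$. Since $\mathcal L$ contains a positive definite matrix, this dual cone is the sum of $\mathcal L^\perp$ and the positive semidefinite cone. So $V(Y)$ is the union of the ranges of the positive semidefinite members of $S+\mathcal L^\perp$. By convexity, it is the range of a member of maximal rank. ∎

*Proof of Lemma 2.1.* It suffices to work on a closed cube $\mathcal Q$ on which $\Phi_0$ is smooth and one $b\times b$ minor of its Jacobian has modulus at least $2c>0$.

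By uniform finiteness, each coordinate of $\Phi_t-\Phi_0$ has a bounded number of intervals of monotonicity on each line parallel to an axis. The $L^1(\mathcal Q)$ norm of its pointwise Jacobian is thus at most a constant times $\sup_{\mathcal Q}|\Phi_t-\Phi_0|$, which tends to zero. Let $\mathcal Q_t\subset\mathcal Q$ be the set where $\Phi_t$ is smooth and the same minor has modulus at least $c$. Then $\operatorname{vol}(\mathcal Q\setminus\mathcal Q_t)\to0$.

Fix the other $a-b$ coordinates. The points of $\mathcal Q_t$ in a fibre of $\Phi_t$ are then isolated in that fibre, so their number is uniformly bounded. The change of variables formula and Fubini's theorem give

$$
\operatorname{vol}\big(\mathcal Q_t\cap\Phi_t^{-1}(N)\big)\le c'\operatorname{vol}(N)
$$

for all Borel sets $N$, with $c'$ independent of $t$ and $N$. By Lusin's theorem, $g$ agrees with a continuous function outside a set $N$ of arbitrarily small volume. The claim follows. ∎

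*Proof of Lemma 2.2.* We use two published bounds.

- Any $l$ polynomials of degree at most $s$ in $k$ variables realize at most $(8esl)^k$ sign vectors in $\{-,0,+\}^l$ (Warren, 1968; Goldberg and Jerrum, 1995).
- For a fixed matrix $M$, we have $|z^\top Mz-\operatorname{tr}M|\le C(\sqrt v\,|M|+v\|M\|)$ with probability at least $1-2e^{-v}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

Write $M_{ij}=f_{ij}/f_0$. Partition $\mathcal T$ by the signs of $f_0$ and of $f_{ij}-a\nu^{-2}f_0$, for integers $|a|\le\nu^2$. There are at most $e^{Cu}$ classes. Within a class, each entry of $M$ varies by at most $\nu^{-2}$, so $|M(t)-M(t')|\le1/\nu$.

Apply the second bound to one representative of each class and to $I$, with $v$ a large multiple of $u$. Passing to another point of a class changes $z^\top Mz-\operatorname{tr}M$ by at most $|z|^2/\nu+1\le Cu$. This proves the first inequality. For the second, use the same argument for $bb^\top/|b|^2$ on $\{b\ne0\}$. ∎

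*Proof of Lemma 2.3.* The first two claims follow from the singular value decomposition of $B$.

Let $j$ be an eigenvalue of $J_i$, and put $x=(j-1)/(j+1)$. Then

$$
j-1=2x+\frac{2x^2}{1-x}.\tag{A.1}
$$

If $j\notin[1/2,2]$, then $|x|>1/3$, and so $|x|\le3x^2$. There are at most $9\alpha$ such eigenvalues. Replace them by $1$, and call the resulting matrix $I+U_i$. By (A.1), $|U_i|^2+|\operatorname{tr}U_i|\le C\alpha$.

Mark with a tilde the matrices (2.1) formed from $I+U_1$ and $I+U_2$. With $A=2I+U_1+U_2\succeq I$, we have

$$
\tilde B=A^{-1}(U_1-U_2)=\tfrac12(U_1-U_2)-\tfrac12A^{-1}(U_1+U_2)(U_1-U_2).
$$

Hence $\|\tilde B\|\le2$ and $|\tilde B|^2+|\operatorname{tr}\tilde B|\le C\alpha$. Since $\operatorname{tr}\tilde P\le|\tilde B|^2$ and $\tilde L=\tilde B-\tilde P\tilde B$, the required bound holds for $\tilde P$ and $\tilde L$.

Inversion preserves the rank of a difference, and sums and products at most add such ranks. So $P-\tilde P$ and $L-\tilde L$ have rank at most $C\alpha$. Their operator norms are at most one, so their traces have modulus at most $C\alpha$. ∎

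## Appendix B. Derivation of the main results

*Proof of Lemma 3.1.* The function $s\mapsto|2Z-s\tau|_{\hat J}^2+s^2\Psi(\tau)$ is minimal at $s=1$. Therefore

$$
\Psi(\tau)=\langle\tau,\hat J(2Z-\tau)\rangle=|Z|_{\hat J}^2-|Z-\tau|_{\hat J}^2.
$$

Let $f(u,J)=|2Z-u|_{\hat J}^2+|u|_J^2$. Its minimizer in $u$ is $u_J=2(\hat J+J)^{-1}\hat JZ$. Both $u_J$ and $\tau$ lie in the compact ball $|2Z-u|_{\hat J}\le2|Z|_{\hat J}$.

The function $f$ is continuous, convex in $u$ and affine in $J$, and $\mathcal B^+$ is convex. The minimax theorem (Sion, 1958) gives $\sup_Jf(u_J,J)=\sup_Jf(\tau,J)=:v$, with suprema over $\mathcal B^+$. Finally,

$$
|\tau-u_J|_{\hat J}^2\le f(\tau,J)-f(u_J,J)\le v-f(u_J,J),
$$

which tends to zero along a maximizing sequence. ∎

*Proof of Lemma 3.2.* Multiply $X,Y,\theta$ on the left by $K^{1/2}$, and replace each $J$ by $K^{-1/2}JK^{-1/2}$. The statement is unchanged, so we may assume $K=I$. Then $\xi=X-\theta$ and $Y$ are standard Gaussian vectors in $\mathbb R^{p\times q}$.

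For $(J_1,J_2,\Gamma)\in\mathcal K^2\times\mathcal M_1$, take $B,Q,P,L$ from (2.1). Define a matrix $b$ and a linear operator $G$ on $\mathbb R^{p\times q}$ by

$$
b=-(Q+L)\theta(I-\Gamma),\qquad Gz=(Q+L)z\Gamma-Lz.
$$

Note that $\|G\|\le2$. Let $p\times p$ matrices act by left multiplication. After rescaling by constants, apply Lemma 2.2 as follows:

- to $Y$, with the operators $I$ and $2\Delta(J)+\Delta(J)^2$, $J\in\mathcal K$;
- to $\xi$, with the operators $I$, $P$, $G$, $G^\top G$ and the vectors $b$, $G^\top b$.

These families are rational, of degree at most $Cp^2$, in at most $2D+D'$ variables. Take $u$ to be a large multiple of $H$, and let $\mathcal E$ be the event on which all the resulting bounds hold. Then $\mathrm P(\mathcal E^c)\le e^{-20H}$, and (i) holds when $c_0$ is small.

(ii) Let $J\in\mathcal K$ satisfy $|Y|_J^2\le\nu+1$, and put $\Delta=\Delta(rJ)$. By (A.1), $rJ-I\succeq2\Delta+\Delta^2$. Thus

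$$
\langle Y,(2\Delta+\Delta^2)Y\rangle\le r|Y|_J^2-r\nu\le2.
$$

On $\mathcal E$, this gives $2q\operatorname{tr}\Delta+q|\Delta|^2\le C(\sqrt{qH}\,|\Delta|+H)$. Hence

$$
q\operatorname{tr}\Delta+\tfrac14q|\Delta|^2\le C_1H\tag{B.1}
$$

for a universal constant, which we take as the definition of $C_1$. We have $I/r\in\mathcal A$ and $\rho(I/r,J)=-\operatorname{tr}\Delta$. Therefore $I/r\in\mathcal B$.

(iii) Every $J\in\mathcal B\cup\mathcal B^+$ satisfies $|Y|_J^2\le\nu+1$. By the definition of $\mathcal B$ and the monotonicity of $\rho$, it also satisfies $q\operatorname{tr}\Delta=q\rho(J,I/r)\ge-C_1H$. Together with (B.1), this gives $|\operatorname{tr}\Delta|+|\Delta|^2\le9C_1H/q$.

The matrices (2.1) do not change when $J_1,J_2$ are both multiplied by $r$. Lemma 2.3 therefore gives $q(\operatorname{tr}P+|\operatorname{tr}L|)\le CH$. Since $\operatorname{tr}G=\operatorname{tr}(Q+L)\operatorname{tr}\Gamma-q\operatorname{tr}L$, we obtain

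$$
|\operatorname{tr}G-p\operatorname{tr}\Gamma|\le CH,\qquad |P\xi|^2\le\langle\xi,P\xi\rangle\le CH.\tag{B.2}
$$

Let $w=\xi-t$, so that $\ell=|w|$. As $t=(I+B)X(I-\Gamma)$, we have the identity

$$
Qw=b+G\xi.
$$

Put $s^2=|b|^2+|G|^2$. On $\mathcal E$,

$$
\ell^2\ge|Qw|^2=|b|^2+2\langle\xi,G^\top b\rangle+\langle\xi,G^\top G\xi\rangle\ge s^2-C\big(\sqrt H\,s+H\big).
$$

Hence $s\le\ell+C\sqrt H$. Next, $\langle\xi,w\rangle=\langle\xi,b\rangle+\langle\xi,G\xi\rangle+\langle P\xi,w\rangle$. The bounds defining $\mathcal E$, together with (B.2), give

$$
|\langle\xi,w\rangle-p\operatorname{tr}\Gamma|\le C\big(H+\sqrt H\,\ell\big).\tag{B.3}
$$

In particular, $p|\operatorname{tr}\Gamma|\le C(H+\sqrt\nu\,\ell)$. By (i), inequality (B.3) thus remains true with $rp\operatorname{tr}\Gamma$ in place of $p\operatorname{tr}\Gamma$. The identity $\ell^2=|t|^2+2\langle\xi,w\rangle-|\xi|^2$ completes the proof. ∎

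*Proof of Theorem 3.3.* (i) Fix $x\ne0$, and put $\kappa=|x|_K^2$ and $v=\pi(xx^\top)$. Let $f$ be the density of $T$, let $\psi=\sqrt f$, and set

$$
w=\frac14\int_0^\infty e^{-s\kappa/4}\,\psi(\cdot-sv)\,ds.
$$

Then $\psi\,\phi(x,\cdot)=w$ on $\{f>0\}$. The unitary Fourier transform of $w$ is $\hat\psi(\omega)/(\kappa+4i\langle\omega,v\rangle)$. By Plancherel's theorem,

$$
\bar\phi(x):=\mathrm E\phi(x,T)=\int\psi w=\int\frac{\kappa\,|\hat\psi(\omega)|^2}{\kappa^2+16\langle\omega,v\rangle^2}\,d\omega=\kappa\int w^2\ge\kappa\,\mathrm E\phi(x,T)^2.\tag{B.4}
$$

Thus $0<\bar\phi\le1/\kappa$, and $\bar\phi$ is homogeneous of degree $-2$. Integration by parts along rays gives

$$
\mathrm E\big[\bar\phi(X)\langle X,K(X-\theta)\rangle\big]=(\nu-2)\,\mathrm E\bar\phi(X).
$$

Expanding the loss and using (B.4) proves (i).

(ii) Suppose that $A\in\mathcal L$ and $AY=0$. Each row of $A$ gives a linear relation among at most $d+1$ rows of $Y$, so $A=0$ for almost every $Y$. The map $Y\mapsto T$ is therefore a submersion almost everywhere, and $T$ has a density.

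Let $\tilde\kappa(Y)$ be a square integrable estimator of $\kappa$, unbiased for all $K\in\mathcal K$. By sufficiency, $k(T)=\mathrm E[\tilde\kappa\mid T]$ does not depend on $K$. Unbiasedness at $K+2A$, for small $A\in\mathcal L$, reads

$$
\int(k-\kappa)e^{-\langle A,t\rangle}f\,dt=2\langle A,v\rangle\int e^{-\langle A,t\rangle}f\,dt.
$$

Uniqueness of Laplace transforms gives $2\partial_vf=(k-\kappa)f$ in the weak sense. Apply the chain rule to $\sqrt{f+\varepsilon}$ and let $\varepsilon\to0$. We get $4\partial_v\psi=(k-\kappa)\psi$, so $16\int(\partial_v\psi)^2\le\operatorname{Var}\tilde\kappa$. Jensen's inequality in (B.4) now yields

$$
\bar\phi(x)\ge\frac\kappa{\kappa^2+\operatorname{Var}\tilde\kappa}.\tag{B.5}
$$

We construct $\tilde\kappa$ by regression. Let $x_i$ be the rows of $x$, and put $M=xx^\top$. Then $\kappa=\sum_i\kappa_i$, where $\kappa_i=\sum_jK_{ij}M_{ij}$.

Let $N$ be the set of neighbours of $i$, and let $l=m-\#N$. Regress row $i$ of $Y$ on the rows in $N$. The coefficient vector $\hat\beta$ has mean $-K_{Ni}/K_{ii}$ and covariance $(\Sigma_{NN})^{-1}/((l-1)K_{ii})$. It is independent of the residual sum of squares $s_i\sim\chi_l^2/K_{ii}$.

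Hence $\tilde\kappa_i=(l-2)(M_{ii}-\hat\beta^\top M_{Ni})/s_i$ is unbiased for $\kappa_i$, and

$$
\operatorname{Var}\tilde\kappa_i\le\frac{2\kappa_i^2+K_{ii}M_{Ni}^\top(\Sigma_{NN})^{-1}M_{Ni}}{l-4}\le\frac{3\|K\|^2}{m-d-4}\,|x_i|^2\sum_{j\in N\cup\{i\}}|x_j|^2.
$$

By the Minkowski and Cauchy–Schwarz inequalities, $\tilde\kappa=\sum_i\tilde\kappa_i$ satisfies

$$
\operatorname{Var}\tilde\kappa\le\frac{3(d+1)\|K\|^2|x|^4}{m-d-4}\le\eta\kappa^2.
$$

Together with (B.5) and (i), this proves (ii). ∎
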